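# The coloring-number limit on emerging molecular codes and its dependence on distance and cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A molecular code assigns meanings to symbols that are sometimes misread. It has been proposed that the vocabulary of an emerging code is limited by the coloring number of a surface that carries the graph of misreadings. We examine this proposal for the global optimum of the model that balances error-load, diversity and cost, with symmetric misreading on a connected graph. Suppose that cost is neglected and that meanings are points of a Euclidean space, at distance $|x-y|^s$. Then the coloring number is the exact limit on the number of affinely independent meanings for every $s\ne2$, except that for $s>2$ the sphere and the Klein bottle remain open. At $s=2$, the case described by the linear theory, there is no limit. For a finite set of meanings and zero cost, the emergent code forms a complete minor of every symbol graph if and only if the distance lies in the interior of the cut cone. For $\ell_1$ distances, any positive cost below an explicit value reduces the emergent vocabulary to exactly two meanings, and this property characterizes $\ell_1$. At higher cost, arbitrarily many meanings can emerge together, even on a path.

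## 1. Introduction

The genetic code uses sixty-four codons to specify only twenty amino-acids, and synonymous codons tend to form contiguous blocks. This suggests that reading errors restrict both the arrangement of a code and the size of its vocabulary. Tlusty [1] described a molecular code as a noisy channel whose fitness combines three forces: the load of errors, the benefit of diverse meanings and the cost of specific recognition. A code emerges when a non-random assignment of meanings first becomes fitter than every random one.

The most specific prediction of this theory concerns topology. Join two symbols by an edge if they can be confused, and draw the resulting graph on a surface. It was proposed in [2], for a related two-way channel, that the number of emerging meanings cannot exceed the coloring number of the surface. For the codon graphs this number is 20 to 25. The argument identifies meanings with the ground state and the first-excited modes of the graph Laplacian. It bounds their number by Banchoff's theorem on tight surfaces [3], and the rigorous version [4] assumes that the eigenspace is tight.

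Without that assumption the spectral bound is false. A star is planar, yet its first-excited level can have any multiplicity. Colin de Verdière's conjecture [5], the corresponding statement for smooth surfaces, has also been disproved [6], and so has its version for graphs with a stability condition [7]. Counting linear modes therefore cannot establish the proposal.

Here we study the global optimum of the nonlinear fitness of [1], with symmetric misreading on a connected graph. The coloring limit turns out to be true in a wide and sharply delimited range.

- **Euclidean meanings at zero cost (Theorem 3).** For the distance $|x-y|^s$ with $s\neq2$, the largest possible number of affinely independent meanings in an emergent code equals the coloring number. For $s>2$ we exclude the sphere and the Klein bottle. The exponent $s=2$, at which the problem becomes the spectral one, is the only exponent without a topological limit.
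- **Finitely many meanings at zero cost (Theorem 2).** The vocabulary is always bounded by the order of the largest complete minor of the symbol graph if and only if the distance lies in the interior of the cut cone. The bound is attained on every graph, given enough available meanings.
- **Finitely many meanings at positive cost (Theorem 1).** Below an explicit cost, every emergent code has exactly two meanings if the distance is of type $\ell_1$. No other distance has this property. Some restriction on the cost is necessary (Proposition 1).

The closest earlier results come from clustering. For the Hamming distance and zero cost, the fitness is the constant Potts model [8]. Veldt, Gleich and Wirth [9] showed that its first transition occurs at the sparsest-cut ratio, and [10] contains a related result for modularity. Multipartite bottlenecks were studied by Matula and Shahrokhi [11]. For a general distance the zero-cost threshold is a nonlinear spectral gap in the sense of [12]. The decomposition of distances into cuts [13] and the averaging over Euclidean directions are standard tools. To our knowledge, the topological bounds on the optimizers and the two characterizations of the distance are new.

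We first locate the transition, then treat positive cost, and then turn to topology. We end with the codon graph.

## 2. The fitness of a code and the onset of coding

There are $n\ge2$ symbols and, until section 5, a finite set of $q\ge2$ meanings. Throughout, the reading matrix $r$ is symmetric and stochastic with positive diagonal. The *symbol graph* $G$, which joins $i\ne j$ when $r_{ij}>0$, is connected. The distance matrix $c$ is symmetric, zero on the diagonal and positive elsewhere, with largest entry $c_{\max}$. We do not assume the triangle inequality.

A code is a stochastic matrix $p$ with rows $p_i$ and mean row $\bar p$. It *uses* the meaning $\alpha$ if $\bar p_\alpha>0$. Write $K(\nu\|\pi)=\sum_\alpha\nu_\alpha\ln(\nu_\alpha/\pi_\alpha)$. The error-load, diversity, cost and fitness of [1] are

$$L=\sum_{i,j}r_{ij}\,p_i\cdot cp_j,\qquad D=\sum_{i\ne j}p_i\cdot cp_j,\qquad C=\sum_iK(p_i\|\bar p),\tag{1}$$

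$$H=-L+w_DD-w_CC.\tag{2}$$

A code is *non-coding* if all its rows are equal. In that case $H=n[(n-1)w_D-1]\,\bar p\cdot c\bar p$. Thus for $w_D<1/(n-1)$ the best non-coding states use a single meaning and have $H=0$.

We fix $w_C$ and raise $w_D$ from zero. The transition point $w_D^*$ is the infimum of the values at which some code is strictly fitter than all non-coding states. Let $\lambda$ be the second largest eigenvalue of $r$, and put

$$\bar w_C=c_{\max}\left(\lambda+\frac1{n-1}\right).\tag{3}$$

This is positive, because $1+(n-1)\lambda\ge\operatorname{tr}r>0$. For $w_C<\bar w_C$ we call a code *emergent* if it uses at least two meanings and has $H=0$ at $w_D=w_D^*$. The following lemma justifies the name.

**Lemma 1.** *Let $0\le w_C<\bar w_C$. Then $0<w_D^*<1/(n-1)$, and the maximal fitness at $w_D^*$ is zero. Every limit of optimal codes as $w_D\downarrow w_D^*$ is emergent. In particular, emergent codes exist and the transition is discontinuous.*

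*Proof.* Let $v$ be a unit eigenvector for $\lambda$, orthogonal to the constants. Let symbol $i$ encode two meanings at distance $c_{\max}$ with probabilities $\frac12\pm\epsilon v_i$. At $w_D=1/(n-1)$, substitution into Eqs. 1-2 gives

$$H=2\epsilon^2(\bar w_C-w_C)+O(\epsilon^4),$$

which is positive for small $\epsilon$. The maximal fitness is continuous and non-decreasing in $w_D$, and it vanishes at $w_D=0$. Hence $w_D^*<1/(n-1)$, and the maximum at $w_D^*$ is zero.

Consider a small deviation $\delta p$ from the state in which all symbols encode $\alpha$. It has

$$-L+w_DD=-2[1-(n-1)w_D]\sum_{i,\beta}c_{\alpha\beta}p_{i\beta}+O(|\delta p|^2).$$

So $H\le0$ in a fixed neighborhood of that state, for all $w_D$ near $w_D^*$. Optimal codes above the transition have $H>0$ and avoid these neighborhoods. Their limits are therefore emergent. Finally, $w_D^*=0$ would give an emergent code with $L=0$, which is impossible on a connected graph. ∎

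An emergent code has $C>0$, since non-coding states with two or more meanings have negative fitness at $w_D^*$.

The competition between error-load and diversity is described by the couplings $a_{ij}=r_{ij}-w_D$. Symbols that are not adjacent repel each other, with $a_{ij}=-w_D$. For a deterministic assignment $\sigma$ of meanings to symbols, define

$$\Phi(\sigma)=\sum_{i<j}a_{ij}\,c(\sigma_i,\sigma_j).$$

If each $\sigma_i$ is drawn independently from the row $p_i$, then

$$L-w_DD=2\,\mathbb E\,\Phi(\sigma)+\sum_ir_{ii}\,p_i\cdot cp_i.\tag{4}$$

The last sum vanishes only for deterministic codes. Consequently, **at zero cost, $w_D^*$ is the largest $w_D$ for which $\Phi\ge0$, and the emergent codes are exactly the non-constant assignments with $\Phi=0$.**

For a partition of the meanings into two non-empty sets $T$ and $T^c$, let $\delta_T(\alpha,\beta)$ be 1 if the partition separates $\alpha$ from $\beta$, and 0 otherwise. The distance is of *type $\ell_1$* if

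$$c=\sum_T\gamma_T\,\delta_T,\qquad\gamma_T\ge0.\tag{5}$$

These distances form the *cut cone*, which has full dimension $q(q-1)/2$ [13]. They include Euclidean distances and distances on trees. We call $c$ *strictly $\ell_1$* if all the $\gamma_T$ can be chosen positive, or equivalently if $c$ lies in the interior of the cone. An example is the Hamming distance $c_{\alpha\beta}=1-\delta_{\alpha\beta}$, for which all the $\gamma_T$ can be taken equal.

## 3. The emergence of a two-meaning code at positive cost

The system with two meanings serves in [1] as a toy model. For $\ell_1$ distances, it determines the first transition exactly.

**Theorem 1.** *(a) If $c$ is of type $\ell_1$ and $0<w_C<\bar w_C$, every emergent code uses exactly two meanings, and their distance is $c_{\max}$.*

*(b) If $c$ is not of type $\ell_1$, there is a reading matrix for which, at all sufficiently small positive costs, every emergent code uses at least three meanings.*

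The proof compares the information in a code with the information in its binary simplifications. For a distribution $\nu$ on the meanings, write $\nu^T=(\nu(T),\nu(T^c))$.

**Lemma 2.** *Let $c$ satisfy Eq. 5, and let $\pi$ and $\nu$ be distributions on the meanings, with $\pi>0$. Then*

$$\sum_T\gamma_T\,K(\nu^T\|\pi^T)\le c_{\max}\,K(\nu\|\pi).$$

*The inequality is strict if $q\ge3$ and $\nu\ne\pi$.*

*Proof.* Put $d=\nu-\pi$ and $\rho=\pi+td$, for $0\le t<1$. Taylor's formula gives

$$K(\nu\|\pi)=\int_0^1(1-t)\sum_\alpha\frac{d_\alpha^2}{\rho_\alpha}\,dt,\qquad K(\nu^T\|\pi^T)=\int_0^1(1-t)\frac{d(T)^2}{\rho(T)\rho(T^c)}\,dt.$$

Fix $t$ and let $g_\alpha=d_\alpha/\rho_\alpha$. Since $\sum_\alpha d_\alpha=0$,

$$\sum_\alpha\frac{d_\alpha^2}{\rho_\alpha}=\sum_{\alpha<\beta}\rho_\alpha\rho_\beta(g_\alpha-g_\beta)^2,\qquad d(T)=\sum_{\alpha\in T,\ \beta\notin T}\rho_\alpha\rho_\beta(g_\alpha-g_\beta).$$

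Applying the Cauchy-Schwarz inequality to each $d(T)$ and summing, we obtain

$$\sum_T\gamma_T\frac{d(T)^2}{\rho(T)\rho(T^c)}\le\sum_{\alpha<\beta}c_{\alpha\beta}\,\rho_\alpha\rho_\beta(g_\alpha-g_\beta)^2\le c_{\max}\sum_\alpha\frac{d_\alpha^2}{\rho_\alpha}.$$

Integration over $t$ proves the inequality.

Equality at a given $t$ requires $g$ to be constant on each side of every partition with $\gamma_T>0$. If $q\ge3$, at least two different partitions occur, because $c$ separates every pair of meanings. One side of the second partition meets both sides of the first. Then $g$ is constant, and so $d=0$. ∎

*Proof of Theorem 1.* (a) Let $p$ be emergent. Restrict Eq. 5 to the meanings it uses, and let $c'\le c_{\max}$ be their largest distance. Let $p^T$ be the code with rows $p_i^T$, placed on two meanings at distance $c_{\max}$.

The quantity $W=w_D^*D-L$ is linear in the distance matrix. Moreover $H(p)=0$ and $H(p^T)\le0$. Using Lemma 2 on each row,

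$$c_{\max}w_CC(p)=c_{\max}W(p)=\sum_T\gamma_TW(p^T)\le w_C\sum_T\gamma_TC(p^T)\le c'\,w_CC(p).$$

Since $w_CC(p)>0$, we have $c'=c_{\max}$ and equality in Lemma 2 for every row. Some row differs from $\bar p$, so exactly two meanings are used.

(b) Separate $c$ from the cut cone. This gives a vector $b=(b_{ij})_{i<j}$ with $b\cdot\delta_T\ge0$ for all $T$ and $b\cdot c<0$. Take one symbol for each meaning, and set $r_{ij}=\theta+\epsilon b_{ij}$ off the diagonal, with $\theta=1/(2q)$ and $\epsilon>0$ small.

At $w_D=\theta$, the identity code has $-L+\theta D=-2\epsilon\,b\cdot c>0$. Hence $w_D^*<\theta$ for small $w_C$. By Eq. 4, every code with two meanings has $L\ge\theta D$. Its fitness at $w_D^*$ is therefore negative. ∎

In the range of Theorem 1(a), the transition point depends on the distance only through $c_{\max}$. It need not agree with the local stability criterion, Eq. 10 of [1]. For the Hamming distance at $w_D=1/(n-1)$, that criterion gives the critical cost $2\bar w_C/q$. The code in the proof of Lemma 1 beats all non-coding states up to the cost $\bar w_C$.

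At higher cost, the first code may have to compete with a random mixture of all the meanings. The next example shows that no topological limit holds there. Let $n=q$. By a *permutation code* we mean a code in which each symbol encodes its own distinct meaning with probability $1-1/q$, and the other meanings with equal probabilities. Such a matrix has full rank.

**Proposition 1.** *Let $n=q\ge4$, let $c$ be the Hamming distance, and let $w_C=2$. Fix a neighborhood $U$ of the permutation codes. On any connected graph, for instance a path, the following holds if the misreading probabilities are small enough. For $w_D$ sufficiently close to $w_D^*$, every code that is strictly fitter than all non-coding states lies in $U$.*

*Proof.* Let $\pi$ be the uniform distribution, and let $\kappa=(q-1)\ln(q-1)/(q-2)$. For $q\ge4$ we have $3<2\kappa<q$. We use the solution of the mean-field Potts model [14]: $K(\nu\|\pi)\ge\kappa|\nu-\pi|^2$, with equality only at $\nu=\pi$ and at the $q$ possible rows of a permutation code.

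Write $w=w_D$, $x_i=p_i-\pi$ and $\bar x=\bar p-\pi$. For any distribution $\nu$, let $H(\nu)$ be the fitness of the non-coding state with rows $\nu$. Then

$$H(p)-H(\pi)=\sum_i\left[(1+w)|x_i|^2-2K(p_i\|\pi)\right]-\left[wq^2|\bar x|^2-2qK(\bar p\|\pi)\right]-\sum_{i<j}r_{ij}|x_i-x_j|^2.$$

Let $F_w(p)$ denote the right side without its last sum. It does not depend on $r$. Since $K(\bar p\|\pi)\le q|\bar x|^2$, the second bracket is at least $(w-2)q^2|\bar x|^2$. At $w_0=2\kappa-1>2$ we therefore have $F_{w_0}\le0$. Equality holds only at the uniform code and the permutation codes.

No transition occurs before $w_0$. For $w\le1$, Pinsker's inequality gives

$$H(p)-H(\bar p)\le(1+w)\sum_i|p_i-\bar p|^2-2C\le0.$$

For $1\le w\le w_0$, the difference $H(p)-H(\pi)$ is affine in $w$ and non-positive at both ends.

Since $1+w_0<q$, expansion of $K$ shows that $F_w\le0$ in a fixed neighborhood of the uniform code, for all $w$ near $w_0$. By compactness there is $\eta>0$ such that $F_w\le0$ outside $U$ for $w_0\le w\le w_0+\eta$. Finally, at $w=w_0+\eta/2$ a permutation code beats $\pi$, the best non-coding state, when misreading is rare enough. Thus $w_0\le w_D^*\le w_0+\eta/2$, and the claim follows. ∎

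## 4. The vocabulary of a cost-free code and the topology of the symbol graph

When $w_C=0$, several meanings can appear together, and topology decides how many. A *complete minor* of order $k$ is a family of $k$ disjoint connected sets of symbols, every two of which are joined by an edge. The largest such order is the Hadwiger number $h(G)$.

For a closed surface $S$ of Euler characteristic $\chi$, the coloring number $\operatorname{chr}(S)$ equals the order of the largest complete graph that embeds in $S$. By the map color theorem [15],

$$\operatorname{chr}(S)=\left\lfloor\frac{7+\sqrt{49-24\chi}}2\right\rfloor,\tag{6}$$

except that it is 6 for the Klein bottle. Minors of an embedded graph also embed, so $h(G)\le\operatorname{chr}(S)$ whenever $G$ embeds in $S$. The *domain* of a meaning is the set of symbols that encode it.

**Theorem 2.** *Let $w_C=0$.*

*(a) Suppose that $c$ is strictly $\ell_1$. Then the domains of an emergent code are connected and pairwise adjacent. The code therefore uses at most $h(G)$ meanings, and at most $\operatorname{chr}(S)$ if $G$ embeds in $S$. For every connected $G$ with $h(G)\le q$, some reading matrix with graph $G$ has an emergent code with exactly $h(G)$ meanings.*

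*(b) If $c$ is not strictly $\ell_1$, some reading matrix has an emergent code with more than $h(G)$ meanings.*

*Proof.* (a) Work at $w_D=w_D^*$. For disjoint sets of symbols, let $a(B,B')$ be the sum of the couplings between them, and let $A(B)=a(B,B^c)$. Two-valued assignments show that $A\ge0$. We also have

$$A(B\cup B')=A(B)+A(B')-2a(B,B').\tag{7}$$

By Eq. 5, an emergent code satisfies

$$0=\Phi(\sigma)=\sum_T\gamma_T\,A(\sigma^{-1}T).$$

All the $\gamma_T$ are positive, so $A$ vanishes on every union of domains. Eq. 7 then gives $a(B,B')=0$ for any two domains. The total misreading between them is thus $w_D^*|B||B'|>0$, and they are adjacent.

Suppose that a domain splits into non-empty sets $B$ and $B'$ with no edge between them. Then $a(B,B')<0$, and Eq. 7 gives $A(B)+A(B')<0$. This is impossible, so domains are connected.

To attain the bound, take a complete minor of order $h(G)$, and enlarge its sets into connected blocks that cover $G$. Fix $0<\theta<n^{-3}$. Give every edge inside a block the weight $\theta n^2$. Distribute the total weight $\theta|B||B'|$ evenly over the edges between each pair of blocks $B,B'$. At $w_D=\theta$, we have $A=0$ on unions of blocks and $A>0$ on all other sets. By Eq. 5, $\Phi\ge0$, with equality when the blocks receive distinct meanings. This code is emergent.

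(b) Suppose that no emergent code ever uses more than $h(G)$ meanings. We show that $c$ is strictly $\ell_1$. For $2\le k\le q$, let $\mathcal K_k$ be the cone generated by the vectors $c^\sigma=(c(\sigma_i,\sigma_j))_{i<j}$, over all assignments $\sigma$ on $k$ symbols. It contains the cut cone on $k$ points, and so it has full dimension.

We claim that $c^\sigma$ is interior to $\mathcal K_k$ whenever $\sigma$ is injective. Otherwise there is $b\ne0$ that is non-negative on $\mathcal K_k$, with $b\cdot c^\sigma=0$. Since $c^\sigma$ has positive entries, the least entry of $b$ is a negative number $-\theta$. Scale $b$ down and set $r_{ij}=\theta+b_{ij}$ off the diagonal.

The resulting graph is connected, since the misreading across any cut $(B,B^c)$ is at least $\theta|B||B^c|$. It is not complete, so $h(G)<k$. But $w_D^*=\theta$, and $\sigma$ is an emergent code with $k$ meanings. This contradiction proves the claim.

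We now show by induction that $\mathcal K_k$ is the cut cone. This is clear for $k=2$. For $k\ge3$, the cone is pointed, finitely generated and of dimension greater than one. Its extreme rays lie on its boundary, so by the claim they come from non-injective assignments. These use fewer than $k$ meanings, and by induction their distances are non-negative combinations of cuts. This completes the induction. Taking $k=q$ and $\sigma$ the identity, we conclude that $c$ is interior to the cut cone. ∎

For the Hamming distance the limit has a form that does not require exact optimality. Consider any deterministic code with $L\le(1+\eta)w_D^*D$, and split its domains into connected pieces. Let $\Psi$ be the sum of $a(B,B')$ over all pairs of pieces. Pieces of the same domain are not adjacent, so

$$\Psi\le\Phi\le\eta\,w_D^*n^2/2.$$

Take two non-adjacent pieces $B$ and $B'$. Form a random set that contains $B$, excludes $B'$, and contains each other piece independently with probability $\frac12$. The mean of $A$ over this set is $(\Psi-w_D^*|B||B'|)/2$, which must be non-negative. Hence all pieces with more than $n\sqrt{\eta/2}$ symbols are pairwise adjacent, and there are at most $h(G)$ of them.

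## 5. The dimension of the emergent code and the exceptional role of the quadratic distance

Meanings are often described by continuous chemical properties. We now let them be points of $\mathbb R^N$, with

$$c(x,y)=|x-y|^s,\qquad s>0.$$

Each code uses finitely many points. We set $w_C=0$, except in the last paragraph of this section.

Rescaling the meanings multiplies $L$ and $D$ by the same factor. The transition is therefore at $w_D^*=\inf L/D$, and the emergent codes are those that attain the infimum. Equivalently, they are the codes of least error-load at any prescribed positive diversity. By Eq. 4 they are deterministic maps $i\mapsto u_i$, with $\Phi(u)=0$ at $w_D^*$.

Let $m$ be the dimension of the affine span of the $u_i$. Then $m+1$ is the number of affinely independent meanings. For $s=2$, the coordinates of an emergent code are first-excited eigenvectors of $r$, up to constants. For large $N$ the maximal $m$ is then their multiplicity, and $m+1$ is the number of modes counted in [2].

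**Theorem 3.** *Let $w_C=0$ and $c(x,y)=|x-y|^s$ on $\mathbb R^N$. Emergent codes exist, and their dimension $m$ satisfies the following.*

*(a) If $0<s<2$, then $m+1\le h(G)$.*

*(b) If $s>2$, then $m$ is at most the minimal degree of $G$.*

*(c) Let $s\ne2$, and let $S$ be a closed surface, other than the sphere and the Klein bottle if $s>2$. Let $N\ge\operatorname{chr}(S)-1$. Over all reading matrices whose graph embeds in $S$, and all their emergent codes,*

$$\max\,(m+1)=\operatorname{chr}(S).$$

*(d) If $s=2$, there are planar symbol graphs with $m=N$, for every $N$.*

*Proof.* **Reduction to one chemical property.** In $\mathbb R^m$, the function $|z|^s$ is a positive constant times the average of $|\xi\cdot z|^s$ over unit vectors $\xi$. So $\Phi(u)$ is a positive constant times the average of $\Phi(\xi\cdot u)$. It follows that $w_D^*$ is already the infimum of $L/D$ over real-valued assignments. This infimum is attained, by compactness after translation and scaling. It is positive because $G$ is connected.

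Fix $w_D=w_D^*$. Let $u$ be emergent, and identify its affine span with $\mathbb R^m$. The function $\xi\mapsto\Phi(\xi\cdot u)$ is continuous and non-negative, and it has average zero. Thus, for every $\xi\ne0$, the projection $f=\xi\cdot u$ is non-constant and has $\Phi(f)=0$.

**A test perturbation.** Take any non-constant real $f$ with $\Phi(f)=0$, and shift its values on a set $B$ by $\pm\epsilon$. Only pairs that cross the boundary of $B$ change. As $\epsilon\downarrow0$,

$$
\begin{aligned}
0&\le\Phi(f+\epsilon1_B)+\Phi(f-\epsilon1_B)-2\Phi(f)\\
&=2\epsilon^s\sum_{\substack{i\in B,\ j\notin B\\ f_i=f_j}}a_{ij}\;+\;s(s-1)\epsilon^2\sum_{\substack{i\in B,\ j\notin B\\ f_i\ne f_j}}a_{ij}|f_i-f_j|^{s-2}+O(\epsilon^4).
\end{aligned}\tag{8}
$$

The first term dominates when $s<2$, and the second when $s>2$.

**(a)** Suppose that a level set of $f$ splits into non-empty sets $B$ and $B'$ with no edge between them. The first sum in Eq. 8 is then $-w_D^*|B||B'|<0$, a contradiction. Hence every level set of every projection of $u$ is connected.

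Let $F$ be a proper affine subspace of $\mathbb R^m$. A generic linear function that is constant on $F$ takes a different value at every $u_i\notin F$. So $\{i:u_i\in F\}$ is a level set of a projection, and it is connected when non-empty. The same holds for $F=\mathbb R^m$, since $G$ is connected.

Choose affinely independent meanings $x_0,\dots,x_m$ among the $u_i$. Their domains $V_0,\dots,V_m$ are connected, by the case in which $F$ is a point. For each pair $\alpha<\beta$, the symbols mapped to the line through $x_\alpha$ and $x_\beta$ also form a connected set. Choose a shortest path from $V_\alpha$ to $V_\beta$ within this set.

The interior of this path avoids all the chosen domains, since the line contains no third point $x_\gamma$. Different paths have disjoint interiors, since two of the lines can meet only at a chosen point. Adding the interior of each path to one of its end domains gives a complete minor of order $m+1$.

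**(b)** Suppose that $f$ takes the same value at a symbol $i$ and at all its neighbors. Take $B=\{i\}$. The second sum in Eq. 8 is non-empty, because $f$ is non-constant. Each of its terms has $a_{ij}=-w_D^*<0$. Since $s>2$, this contradicts Eq. 8.

Thus no non-zero $\xi$ is orthogonal to all the vectors $u_j-u_i$, with $j$ adjacent to $i$. These vectors span $\mathbb R^m$, and $m$ is at most the degree of $i$.

**(c)** For $s<2$ the upper bound follows from (a). For $s>2$ we use (b) and Heawood's degree bound [15]: a simple graph on a closed surface other than the sphere has a vertex of degree less than the right side of Eq. 6.

To attain the bound, take the complete graph on $\operatorname{chr}(S)$ symbols, with equal misreading probabilities $\theta$. Every deterministic code has $L=\theta D$. Hence the code that sends the symbols to the vertices of a simplex is emergent.

**(d)** Take a star with $N+1$ leaves and equal small weights $\theta$. The least non-zero eigenvalue of $I-r$ is $\theta$. Its eigenspace consists of the functions that vanish at the center and sum to zero, and it has dimension $N$. A basis of this space gives the coordinates of an emergent code. ∎

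For $s>2$ the argument also controls curved families of optimal codes. The map $f\mapsto(f_j-f_i)_{j\sim i}$ is odd and continuous, and it vanishes at no real-valued emergent code. So the Krasnoselskii genus of the set of these codes, which is the usual notion of multiplicity for a nonlinear eigenvalue, is also at most the minimal degree.

Positive cost again simplifies the code. For any $s$ and any $w_C>0$, a coding state that maximizes $H$ among codes of the same diversity has collinear meanings. To see this, suppose that its meanings span $\mathbb R^m$ with $m\ge2$. Project it along any direction and rescale to the original diversity. The cost cannot increase, so by optimality $L/D$ cannot decrease. Averaging over directions shows that $L/D$ is unchanged in every direction. But a coding state has two non-proportional columns, and some direction merges the corresponding meanings. By the log-sum inequality this strictly lowers the cost, a contradiction.

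## 6. Discussion

The coloring limit holds in this model because diversity makes every pair of symbols repel, while only adjacent symbols can attract. At the transition the two forces must balance. For strictly $\ell_1$ distances they balance separately for every pair of domains, so the domains form a map in which all countries share a border. For Euclidean distances, Eq. 8 shows that the forces between equal meanings and those between different meanings act at different orders in $\epsilon$, unless $s=2$. Linear stability analysis always produces a quadratic problem, which explains why it could not deliver the bound.

The limit is exact as a maximum over reading matrices, but a particular matrix may fall far below it. Consider the 64 codons. Let a letter in position $t$ be misread as each of its three alternatives with probability $\varepsilon_t/3$, one position at a time, with $0<\varepsilon_2<\min(\varepsilon_1,\varepsilon_3)$. The least non-zero eigenvalue of $I-r$ is $4\varepsilon_2/3$, and its eigenvectors depend only on the second letter. The misreading across a cut $(B,B^c)$ is therefore at least $\varepsilon_2|B||B^c|/48$. Equality holds exactly when membership in $B$ depends only on that letter.

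By Eq. 5, for any $\ell_1$ distance and zero cost, $w_D^*=\varepsilon_2/48$ and every emergent code is a function of the second letter. It has at most four meanings, as in the four-column scenario of Higgs [16]. Under these assumptions, twenty amino-acids would have to result from later expansion of the code.

Our results concern global optima of the one-way model at its first transition. They do not describe metastable codes, finite populations or the two-way channel of [2]. For $s>2$, part (b) of Theorem 3 gives only $m\le5$ on the sphere and $m\le6$ on the Klein bottle, whereas the coloring numbers would give 3 and 5. We have not settled these two cases. Both would follow if the bound $m+1\le h(G)$ also held for $s>2$.
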